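# A projection-free shrinking algorithm for split generalized equilibrium, monotone inclusion and fixed point problems in Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Owolabi, Alakoya and Mewomo used an inertial shrinking projection algorithm to find the nearest common solution of a split generalized equilibrium problem, a monotone inclusion and finitely many multivalued fixed point problems in Hilbert spaces. We solve this problem in arbitrary Hadamard spaces, where the shrinking sets need not be convex. The coupling map is continuous and affine. The inclusion involves a Lipschitz monotone operator and a monotone operator satisfying a range condition, which in Hilbert spaces follows from maximality. The multivalued mappings are closed at zero, demicontractive with respect to the solution set, and may be countably many. Our algorithm replaces the projection by one move along a geodesic, and it converges strongly to the nearest solution whenever a solution exists. Neither demiclosedness, convexity of half-spaces nor the convex hull finite property is required. For quasi-nonexpansive fixed point problems alone, a variant converges strongly to some solution in every uniformly convex Banach space, without smoothness.

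**Mathematics Subject Classification (2010):** 47J25, 47H09, 65K15, 53C23.

**Keywords:** Split generalized equilibrium problem, Monotone inclusion problem, Hadamard space, Shrinking projection method, Multivalued mappings.

## 1. Introduction

Let $C$ be a nonempty closed convex set and $G:C\times C\to\mathbb R$ a bifunction. The *equilibrium problem* [5] asks for $x\in C$ with
$$G(x,y)\ge0\qquad\forall y\in C.\tag{1.1}$$
Its solution set is written $EP(G)$. The *generalized* problem is the case $G=F+\phi$. Given bifunctions $G_1=F_1+\phi_1$ on $C$ and $G_2=F_2+\phi_2$ on a second set $Q$, and a map $A$ between the ambient spaces, the *split generalized equilibrium problem* [8] asks for
$$x\in EP(G_1)\quad\text{with}\quad Ax\in EP(G_2).\tag{1.2}$$
We couple it with the *monotone inclusion problem*
$$0\in(B+D)x\tag{1.3}$$
and with the *fixed point problem* for multivalued mappings
$$x\in S_ix\qquad\forall i\in I.\tag{1.4}$$
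Let $\Gamma$ be the set of common solutions of (1.2)–(1.4).

The shrinking projection method is due to Takahashi, Takeuchi and Kubota [21]. Phuengrattana and Lerkchaiyaphum [17] applied it to (1.2) and (1.4), and Olona et al. [15] added inertia and self-adaptive step sizes. Owolabi, Alakoya and Mewomo [16] then treated all three problems in Hilbert spaces. From an inertial point $w_n$ they compute a point $t_n$ and a number $c_n$, and set
$$C_{n+1}=\{p\in C_n:\|t_n-p\|^2\le\|w_n-p\|^2-c_n\},\qquad x_{n+1}=P_{C_{n+1}}x_0.\tag{1.5}$$
Their main result [16, Theorem 4.4] is that $x_n\to P_\Gamma x_0$. There $A$ is bounded and linear, $B$ is Lipschitz and monotone, and $D$ is maximal monotone. The $S_i$ are finitely many strict pseudocontractions whose common fixed points are endpoints, and each $I-S_i$ is demiclosed at zero. Recent shrinking and hybrid methods such as [13, 23] also work in linear spaces.

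Scheme (1.5) depends on the convexity of the sets
$$\{p:d(u,p)\le d(w,p)\}.\tag{1.6}$$
This fails in very simple Hadamard spaces (Example 6.1). Kimura [10] carried the method over to the real Hilbert ball, and the later versions for Hadamard spaces that we know assume that the sets (1.6) are convex. Halpern's iteration avoids this assumption for nonexpansive mappings [19]. Its usual extensions to multivalued mappings rest on demiclosedness, which can fail even for nonexpansive ones (Example 6.2). A further restriction concerns the resolvent of a bifunction, which Kimura and Kishi [11] construct under the convex hull finite property.

In this paper we remove all three restrictions. Instead of storing sets, we store points $x$ with *scores* $s$ that certify
$$d(x,p)^2+s\le d(x_0,p)^2\tag{1.7}$$
for the relevant solutions $p$. In nonpositive curvature, two distant points with nearly equal scores have a point between them with a higher score. Since scores are bounded, the iterates are forced to be Cauchy. This gives strong convergence to $P_\Gamma x_0$ in arbitrary Hadamard spaces under conditions (H1)–(H4) below (Theorem 4.5). These conditions hold in the setting of [16]. To our knowledge, no such theorem was available without demiclosedness or convexity of (1.6), even for problem (1.4) alone.

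Section 2 contains the tools and Section 3 the algorithm. Convergence is proved in Section 4. Section 5 gives applications, including the result for uniformly convex spaces. Section 6 contains examples, and Section 7 concludes.

## 2. Preliminaries

A *Hadamard space* is a complete geodesic space $(X,d)$ in which
$$d((1-t)x\oplus ty,z)^2\le(1-t)d(x,z)^2+t\,d(y,z)^2-t(1-t)d(x,y)^2\tag{2.1}$$
for all $x,y,z\in X$ and $t\in[0,1]$. Here $(1-t)x\oplus ty$ is the point at distance $t\,d(x,y)$ from $x$ on the geodesic to $y$. Convexity of sets and functions refers to geodesics.

Let $X^\sharp$ be the space of Lipschitz functions $X\to\mathbb R$ modulo constants, normed by the Lipschitz constant. Put
$$\langle\xi;x,y\rangle=\xi(y)-\xi(x),\qquad h_{a,b}(z)=\tfrac12\big(d(a,z)^2-d(b,z)^2\big).$$
Then
$$2\langle h_{v,w};v,p\rangle=d(v,p)^2-d(w,p)^2+d(w,v)^2.\tag{2.2}$$
An operator $D:X\to2^{X^\sharp}$ is *monotone* if $\langle\xi-\xi';x',x\rangle\ge0$ whenever $\xi\in Dx$ and $\xi'\in Dx'$. This follows the duality of [1] and the operators of [9]. In a Hilbert space we identify vectors with linear functionals. Then $h_{a,b}$ is $b-a$, and monotonicity has its usual meaning.

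**Lemma 2.1.** *In a Hadamard space the following hold.*

(i) [4] $\|h_{a,b}\|\le d(a,b)$.

(ii) [2] *A family of bounded closed convex sets with the finite intersection property has a common point.*

(iii) [2] *If $f$ is proper, convex and lower semicontinuous and $w\in X$, then $f\ge-c(1+d(\cdot,w))$ for some $c$, and $f+d(\cdot,w)^2$ has a unique minimizer.*

(iv) [20] *Let $y_1,\dots,y_m$ lie in a closed convex set $C$, and let $\mu$ be a probability vector. The barycenter $z$ of the $y_j$ with weights $\mu_j$ lies in $C$. It satisfies $f(z)\le\sum_j\mu_jf(y_j)$ for every convex lower semicontinuous $f:C\to\mathbb R$, and*
$$d(w,z)^2+\sum_j\mu_jd(z,y_j)^2\le\sum_j\mu_jd(w,y_j)^2\qquad\forall w\in X.$$

**Lemma 2.2.** *Let $D$ be monotone, $\lambda>0$ and $\lambda^{-1}h_{v,w}-\xi\in Dv$.*

(i) *If $\lambda^{-1}h_{v',w'}-\xi'\in Dv'$, then $d(v,v')\le d(w,w')+\lambda\|\xi-\xi'\|$.*

(ii) *If $\lambda\le1$ and $h_{v',w}-\xi\in Dv'$, then $d(w,v)\ge\lambda\,d(w,v')$.*

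*Proof.* (i) We have $h_{v,w}-h_{v',w'}=h_{w',w}-h_{v',v}$ and $\langle h_{v',v};v',v\rangle=d(v,v')^2$. Monotonicity therefore gives
$$d(v,v')^2\le\langle h_{w',w}-\lambda(\xi-\xi');v',v\rangle.$$
Now apply Lemma 2.1(i).

(ii) Put $a=d(w,v)$ and $b=d(w,v')$. By monotonicity, (2.2) and $d(v,v')\ge|a-b|$,
$$0\le\langle\lambda^{-1}h_{v,w}-h_{v',w};v',v\rangle\le(b-a)(a/\lambda-b).$$
If $a<\lambda b$, the right side is negative. □

**Assumption 2.3.** $C\subset X$ is nonempty, closed and convex, and $G:C\times C\to\mathbb R$ satisfies, for all $x,y,z\in C$:

(A1) $G(x,x)=0$;

(A2) $G(x,y)+G(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}G((1-t)x\oplus tz,y)\le G(x,y)$;

(A4) $G(x,\cdot)$ is convex and lower semicontinuous.

For $x\in C$ put
$$D_Gx=\{\xi\in X^\sharp:G(x,y)\ge\langle\xi;x,y\rangle\ \ \forall y\in C\},$$
and put $D_Gx=\emptyset$ for $x\notin C$. By (A2), $D_G$ is monotone. The next lemma is the resolvent lemma of [6, 11]. We prove it using barycenters, so that no condition on convex hulls is needed.

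**Lemma 2.4.** *Let Assumption 2.3 hold and $r>0$. For every $w\in X$ there is a unique $v=T_r^Gw\in C$ with $r^{-1}h_{v,w}\in D_Gv$. The map $T_r^G$ is nonexpansive, its fixed point set is $EP(G)$, and*
$$d(T_r^Gw,p)^2+d(w,T_r^Gw)^2\le d(w,p)^2\qquad\forall p\in EP(G).\tag{2.3}$$

*Proof.* For $y,z\in C$ let
$$\varphi_y(z)=2rG(y,z)+d(z,y)^2+d(z,w)^2-d(w,y)^2.$$
The sets $\{\varphi_y\le\varepsilon\}$, with $y\in C$ and $\varepsilon>0$, are closed and convex. They are bounded by Lemma 2.1(iii).

Suppose they lack the finite intersection property. Then there are $y_1,\dots,y_m$ and $\varepsilon>0$ such that the convex set
$$\{a\in\mathbb R^m:\ \exists z\in C\ \ \forall j\ \ a_j\ge\varphi_{y_j}(z)\}$$
misses $(-\infty,\varepsilon)^m$. Separation gives a probability vector $\mu$ with $\sum_j\mu_j\varphi_{y_j}\ge\varepsilon$ on $C$. At the corresponding barycenter, Lemma 2.1(iv) and (A2) give
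$$\sum_j\mu_j\varphi_{y_j}(z)\le2r\sum_{j,l}\mu_j\mu_lG(y_j,y_l)\le0,$$
a contradiction. By Lemma 2.1(ii), some $v\in C$ satisfies $\varphi_y(v)\le0$ for all $y\in C$.

Fix $y\in C$ and put $y_t=(1-t)v\oplus ty$ for $0<t<1$. By (2.1) and (2.2),
$$2rG(y_t,v)\le d(w,y_t)^2-d(v,y_t)^2-d(v,w)^2\le-2t\langle h_{v,w};v,y\rangle.$$
Also $0\le(1-t)G(y_t,v)+tG(y_t,y)$ by (A1) and (A4). Hence $rG(y_t,y)\ge(1-t)\langle h_{v,w};v,y\rangle$. Letting $t\downarrow0$ and using (A3) proves existence.

Uniqueness and nonexpansiveness follow from Lemma 2.2(i). Since $h_{w,w}=0$, the fixed points are the elements of $EP(G)$. Finally, for $p\in EP(G)$ we have $\langle h_{v,w};v,p\rangle\le rG(v,p)\le-rG(p,v)\le0$, which is (2.3). □

A multivalued mapping $S$ is *closed at zero* if $y_n\to y$, $a_n\in Sy_n$ and $d(y_n,a_n)\to0$ imply $y\in Sy$. Only convergence in the metric is involved, so this is weaker than demiclosedness.

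## 3. Proposed Method

Let $X_1,X_2$ be Hadamard spaces, with both metrics written $d$. We impose the following conditions.

**(H1)** $G_1=F_1+\phi_1$ on $C\subset X_1$ and $G_2=F_2+\phi_2$ on $Q\subset X_2$ satisfy Assumption 2.3.

**(H2)** $A:X_1\to X_2$ is continuous and *affine*: $A((1-t)x\oplus ty)=(1-t)Ax\oplus tAy$.

**(H3)** $B:X_1\to X_1^\sharp$ is monotone and $L$-Lipschitz, and $D:X_1\to2^{X_1^\sharp}$ is monotone. For all $w,y\in X_1$ and $\lambda\in(0,1]$ there is a point $v=J_\lambda(w,y)$ with
$$\lambda^{-1}h_{v,w}-By\in Dv.$$
This point is unique by Lemma 2.2(i).

**(H4)** $I$ is nonempty and at most countable. Each $S_i:C\to2^C\setminus\{\emptyset\}$ is closed at zero, and for some $k_i\in[0,1)$,
$$d(a,p)^2\le d(y,p)^2+k_id(y,a)^2\qquad\forall y\in C,\ a\in S_iy,\ p\in\Gamma.\tag{3.1}$$

Fix $x_0\in X_1$ and $r>0$. Write $T_j=T_r^{G_j}$ and
$$\rho(x)=d(x_0,x)+d(Ax_0,Ax).$$
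Given $w\in X_1$ and $M>0$, each of the following *trials* returns a point $u$ and a *gain* $g\in\mathbb R$.

**(T1)** For $i\in I$, put $\beta_i=(1-k_i)/2$ and $y=T_1w$, choose any $a\in S_iy$, and set
$$u=(1-\beta_i)y\oplus\beta_ia,\qquad g=d(w,y)^2+\beta_i^2d(y,a)^2.$$

**(T2)** For $\gamma>0$, put $y=T_2Aw$ and $\eta=d(Aw,y)$, and set
$$u=\operatorname*{argmin}_{z\in X_1}\big\{d(z,w)^2+\gamma\,d(Az,y)^2\big\},\qquad g=\gamma\big(\eta^2-2d(Aw,Au)(\rho(w)+M)\big).$$
The minimizer exists by (H2) and Lemma 2.1(iii). The trial is *successful* if $g\ge\gamma\eta^2/2$.

**(T3)** For $\lambda\in(0,1]$, put $y=J_\lambda(w,w)$ and set
$$u=J_\lambda(w,y),\qquad g=d(w,u)^2-2\lambda\|Bu-By\|\,(d(x_0,u)+M).$$
The trial is *successful* if $g\ge d(w,y)^2/2$.

**Algorithm 3.1.**

**Initialization:** Choose $\theta\ge0$, an infinite set $\mathcal N\subset\mathbb N$, and a sequence $i(n)$ taking each value in $I$ infinitely often. Put $x_1=x_0$, $s_1=0$, $M_1=\gamma_1=\lambda_1=1$ and $\mathcal M_1=\{(x_0,0)\}$.

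**Step 1:** Choose any $w_n$ with $d(w_n,x_n)\le\theta\,d(x_n,x_{n-1})$, and put
$$e_n=d(w_n,x_n)\big(d(w_n,x_0)+d(x_n,x_0)+2M_n\big).$$

**Step 2:** Run (T1)–(T3) at $w_n$ with parameters $M_n,i(n),\gamma_n,\lambda_n$. Let $(u_n,g_n)$ be an output with the largest gain. Set
$$(z_n,\sigma_n)=\begin{cases}(u_n,\ s_n+g_n-e_n)&\text{if }g_n>e_n,\\(x_n,\ s_n)&\text{otherwise.}\end{cases}$$

**Step 3:** For each $(c,\sigma)\in\mathcal M_n$ compute
$$\ell(c,\sigma)=\max\left\{0,\ \frac{d(z_n,c)^2-(\sigma_n-\sigma)}{2d(z_n,c)}\right\},$$
with $\ell(c,\sigma)=0$ if $c=z_n$. Let $\ell_n$ be the largest value, attained at a pair with first entry $c_n$. Let $x_{n+1}$ be the point at distance $\ell_n$ from $z_n$ on the geodesic to $c_n$, and put $s_{n+1}=\sigma_n+\ell_n^2$.

**Step 4:** If $s_{n+1}>M_n^2$ or $\rho(x_{n+1})>M_n/2$, *restart*: put $M_{n+1}=2M_n$, reset $(x_{n+1},s_{n+1})$ to $(x_0,0)$, and put $\mathcal M_{n+1}=\{(x_0,0)\}$.

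Otherwise put $M_{n+1}=M_n$. Let $\mathcal M_{n+1}=\mathcal M_n\cup\{(x_{n+1},s_{n+1})\}$ if $n+1\in\mathcal N$, and $\mathcal M_{n+1}=\mathcal M_n$ if not.

**Step 5:** Put $\gamma_{n+1}=\gamma_n$ if (T2) was successful, and $\gamma_{n+1}=\gamma_n/2$ otherwise. Update $\lambda_n$ from (T3) in the same way. Set $n:=n+1$ and go to Step 1.

Scores do not decrease between restarts. Hence $\sigma\le\sigma_n$ in Step 3, so $\ell_n\le d(z_n,c_n)/2$ and $x_{n+1}$ is well defined.

**Remark 3.2.**

(i) No Lipschitz constant of $A$ or $B$ is used. Step 3 needs only distances and one point on a geodesic. With $\mathcal N=\{2^j\}$, it computes $O(\log n)$ distances.

(ii) Step 1 allows $w_n=x_n$. In a Hilbert space it also allows $w_n=x_n+\theta_n(x_n-x_{n-1})$ with $|\theta_n|\le\theta$, as in [16].

(iii) In a Hilbert space, (1.7) describes a half-space. The move towards $x_0$ is related to Haugazeau's method [3] and to Halpern iteration with adaptive anchoring [7]. Trial (T3) is a form of Korpelevich's extragradient step [12].

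(iv) The hypotheses of [16, Theorem 4.4] imply (H1)–(H4). Conditions (H1) and (H2) are immediate, and (H3) holds with $J_\lambda(w,y)=(\mathrm{Id}+\lambda D)^{-1}(w-\lambda By)$.

For (H4), the mappings in [16] have closed bounded values and satisfy, for the Hausdorff distance $H$,
$$H(Sx,Sy)^2\le\|x-y\|^2+k\|(x-a)-(y-b)\|^2\qquad\forall a\in Sx,\ b\in Sy.$$
Together with $Sp=\{p\}$, this gives (3.1). If $y_n\to y$ and $Sy_n\ni a_n\to y$, it also gives $\operatorname{dist}(y,Sy)^2\le k\|y-b\|^2$ for all $b\in Sy$. Hence $y\in Sy$. So closedness at zero is automatic there, even without the demiclosedness assumption.

## 4. Convergence Analysis

Conditions (H1)–(H4) are in force. Put $\Gamma_M=\{p\in\Gamma:\rho(p)\le M\}$.

**Lemma 4.1.** *Every trial satisfies*
$$d(u,p)^2\le d(w,p)^2-g\qquad\forall p\in\Gamma_M.\tag{4.1}$$

*Proof.* For (T1), inequalities (2.1) and (3.1) give
$$d(u,p)^2\le d(y,p)^2-\beta_i(1-\beta_i-k_i)d(y,a)^2=d(y,p)^2-\beta_i^2d(y,a)^2.$$
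Now apply (2.3).

For (T2), let $\psi$ be the function being minimized. By (2.1) in both spaces and (H2),
$$\psi(u)\le\psi((1-t)u\oplus tp)\le(1-t)\psi(u)+t\psi(p)-t(1-t)\big(d(u,p)^2+\gamma d(Au,Ap)^2\big).$$
Subtract $\psi(u)$, divide by $t$ and let $t\downarrow0$. Since $\psi(u)\ge0$, we obtain
$$d(u,p)^2+\gamma d(Au,Ap)^2\le d(w,p)^2+\gamma d(Ap,y)^2.$$
By (2.3), $d(Ap,y)^2\le d(Ap,Aw)^2-\eta^2$. Moreover,
$$d(Ap,Aw)^2-d(Ap,Au)^2\le2d(Aw,Au)\,d(Ap,Aw)\le2d(Aw,Au)(\rho(w)+M).$$
These three inequalities give (4.1).

For (T3), we have $\lambda^{-1}h_{u,w}-By\in Du$ and $-Bp\in Dp$. Adding the monotonicity inequalities for $D$ and $B$ yields
$$\langle h_{u,w}+\lambda(Bu-By);p,u\rangle\ge0.$$
By (2.2),
$$d(u,p)^2\le d(w,p)^2-d(w,u)^2+2\lambda\|Bu-By\|\,d(u,p),$$
and $d(u,p)\le d(x_0,u)+M$. □

**Lemma 4.2.** *Fix $M>0$ and $q\in X_1$.*

(a) *If $Aq\notin EP(G_2)$, there are a neighbourhood $U$ of $q$ and $c,\bar\gamma>0$ with the following property. For $w\in U$, we have $d(Aw,T_2Aw)\ge c$, and (T2) is successful whenever $\gamma\le\bar\gamma$.*

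(b) *If $0\notin(B+D)q$, there are a neighbourhood $U$ of $q$ and $c,\bar\lambda>0$ with the following property. For $w\in U$, we have $d(w,J_\lambda(w,w))\ge c\lambda$ for all $\lambda\in(0,1]$, and (T3) is successful whenever $\lambda\le\bar\lambda$.*

*Proof.* (a) The function $\eta(w)=d(Aw,T_2Aw)$ is continuous and positive at $q$. Put $c=\eta(q)/2$. Near $q$ we have $c\le\eta(w)\le3c$ and $\rho(w)\le\rho(q)+1$.

From $\psi(u)\le\psi(w)$ we get $d(u,w)\le3c\sqrt\gamma$. By continuity of $A$ at $q$, we can therefore choose $U$ and $\bar\gamma$ so small that
$$2d(Aw,Au)(\rho(w)+M)\le c^2/2\le\eta(w)^2/2.$$

(b) By Lemma 2.2(i), $w\mapsto d(w,J_1(w,w))$ is continuous. It is positive at $q$, because $J_1(q,q)=q$ would mean $-Bq\in Dq$. So it is at least some $c>0$ on a bounded neighbourhood $U$ of $q$.

For $w\in U$, Lemma 2.2(ii) gives $\alpha:=d(w,y)\ge c\lambda$. Lemma 2.2(i) gives $d(u,y)\le\lambda L\alpha$. Thus, when $\lambda L\le1$,
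$$d(w,u)\ge(1-\lambda L)\alpha,\qquad\|Bu-By\|\le\lambda L^2\alpha,\qquad d(x_0,u)\le d(x_0,w)+2\alpha.$$
Consequently,
$$\frac g{\alpha^2}\ge(1-\lambda L)^2-4\lambda^2L^2-\frac{2\lambda L^2(d(x_0,w)+M)}{c}.$$
The right side tends to $1$ as $\lambda\downarrow0$, uniformly on $U$. □

**Lemma 4.3.** *The set $\Gamma$ is convex.*

*Proof.* Let $p,p'\in\Gamma$, let $w$ lie on the geodesic between them, and take $M$ with $p,p'\in\Gamma_M$. If some trial at $w$ had positive gain, (4.1) would give
$$d(p,p')\le d(u,p)+d(u,p')<d(w,p)+d(w,p')=d(p,p').$$
So no trial at $w$ has positive gain. From (T1) we get $w=T_1w$ and $w\in S_iw$ for every $i$. Lemma 4.2 gives $Aw\in EP(G_2)$ and $0\in(B+D)w$. □

**Lemma 4.4.** *Let $p\in\Gamma_{M_n}$. Then (1.7) holds for $(x_n,s_n)$, for every pair in $\mathcal M_n$, and for the pair $(x_{n+1},s_{n+1})$ computed in Step 3.*

*Proof.* Inequality (1.7) holds for $(x_0,0)$. We argue by induction between consecutive restarts, where $M_n$ is constant. We have
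$$d(w_n,p)^2-d(x_n,p)^2\le d(w_n,x_n)\big(d(w_n,p)+d(x_n,p)\big)\le e_n.$$
By Lemma 4.1, (1.7) therefore passes from $(x_n,s_n)$ to $(z_n,\sigma_n)$. This finishes the step if $\ell_n=0$.

If $\ell_n>0$, let $(c_n,\sigma)$ be the selected pair, and put $\delta=d(z_n,c_n)$ and $t=\ell_n/\delta$. By (2.1), the point $x_{n+1}$ satisfies (1.7) with the score
$$(1-t)\sigma_n+t\sigma+t(1-t)\delta^2=\sigma_n+t\big(\delta^2-\sigma_n+\sigma\big)-t^2\delta^2=\sigma_n+\ell_n^2.\qquad\square$$

**Theorem 4.5.** *Let $X_1,X_2$ be Hadamard spaces and let (H1)–(H4) hold. Algorithm 3.1 restarts finitely often if and only if $\Gamma\ne\emptyset$. In that case $\{x_n\}$ converges strongly to $q=P_\Gamma x_0$, the unique point of $\Gamma$ nearest to $x_0$.*

*Proof.* The proof has four steps. In Steps 2–4 we assume only that there are finitely many restarts.

**Step 1: If $\Gamma\ne\emptyset$, there are finitely many restarts.**

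Choose $\delta>0$ such that $d(Ax_0,Ax)\le1$ whenever $d(x_0,x)\le\delta$. As $A$ is affine,
$$d(Ax_0,Ax)\le\max\{1,\ d(x_0,x)/\delta\}\qquad\forall x\in X_1.$$
So $\rho$ is bounded on bounded sets. Fix $p\in\Gamma$, put $R=d(x_0,p)$, and let $K$ bound $\rho$ on the closed ball of radius $2R$ about $x_0$.

Suppose $M_n\ge2K$. Then $p\in\Gamma_{M_n}$, and Lemma 4.4 gives $s_{n+1}\le R^2\le M_n^2$ and $d(x_{n+1},p)\le R$. The latter implies $\rho(x_{n+1})\le K\le M_n/2$, so no restart occurs. Since each restart doubles $M_n$, the claim follows.

**Step 2: The sequence $\{x_n\}$ converges.**

Consider only indices after the last restart, and let $M$ be the final value of $M_n$. Then
$$s_n\le\sigma_n\le s_{n+1}\le M^2.$$
Hence $s_n\uparrow s$ for some $s$, and $\ell_n\to0$.

Let $(c,\sigma)\in\mathcal M_n$. The maximality of $\ell_n$ gives
$$d(z_n,c)^2\le s-\sigma+2\ell_nd(z_n,c),$$
so $d(z_n,c)\le2\ell_n+\sqrt{s-\sigma}$. Stored pairs are never removed after the last restart, and $d(x_{n+1},z_n)=\ell_n$. Therefore
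$$\limsup_{n\to\infty}d(x_n,c)\le\sqrt{s-\sigma}\quad\text{for every stored pair }(c,\sigma).\tag{4.2}$$

The pair $(x_j,s_j)$ is stored for every large $j\in\mathcal N$, and $s_j\to s$. Thus (4.2) shows that $\{x_n\}$ is Cauchy. Let $q$ be its limit. By (4.2) for $(x_0,0)$ and by the restart rule,
$$d(x_0,q)^2\le s,\qquad\rho(q)\le M/2.\tag{4.3}$$

**Step 3: $q\in\Gamma$.**

Since $d(x_n,x_{n-1})\to0$, we have $w_n\to q$ and $e_n\to0$. By construction, $g_n\le e_n+s_{n+1}-s_n$. Hence
$$\limsup_{n\to\infty}g_n\le0.\tag{4.4}$$

The gain of (T1) is nonnegative, so it tends to zero. Thus $T_1w_n\to q$, and continuity gives $T_1q=q$, that is, $q\in EP(G_1)$.

Fix $i\in I$. Along the indices with $i(n)=i$, the chosen points $a_n\in S_i(T_1w_n)$ satisfy $d(T_1w_n,a_n)\to0$. Closedness at zero gives $q\in S_iq$.

Suppose $Aq\notin EP(G_2)$, and take $U,c,\bar\gamma$ from Lemma 4.2(a). Eventually $w_n\in U$, and from then on $\gamma_n$ is halved only while it exceeds $\bar\gamma$. So eventually $\gamma_n$ equals a constant $\gamma>0$ and (T2) is always successful. Then $g_n\ge\gamma c^2/2$ for all large $n$, contrary to (4.4).

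Suppose $0\notin(B+D)q$. In the same way, Lemma 4.2(b) shows that eventually $\lambda_n$ equals a constant $\lambda>0$ and $g_n\ge c^2\lambda^2/2$. This again contradicts (4.4).

Hence $q\in\Gamma$. In particular, finitely many restarts imply $\Gamma\neq\emptyset$.

**Step 4: $q=P_\Gamma x_0$.**

Let $p\in\Gamma$ and $p_t=(1-t)q\oplus tp$. By Lemma 4.3, (4.3) and the continuity of $\rho$, we have $p_t\in\Gamma_M$ for small $t>0$. Passing to the limit in Lemma 4.4, and using (4.3) and (2.1), we get
$$d(x_0,q)^2\le s\le d(x_0,p_t)^2-d(q,p_t)^2\le(1-t)d(x_0,q)^2+t\,d(x_0,p)^2-t\,d(q,p)^2.$$
It follows that
$$d(x_0,q)^2+d(q,p)^2\le d(x_0,p)^2.$$
So $q$ is the unique nearest point of $\Gamma$. □

In Hilbert spaces, the minimization in (T2) and the second resolvent step in (T3) can be replaced by explicit steps. The algorithm then evaluates the same operators as that of [16], but never projects onto a shrinking set.

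**Corollary 4.6.** *Let $X_1,X_2$ be Hilbert spaces, $A$ bounded and linear, $B:X_1\to X_1$ Lipschitz and monotone, and $D$ maximal monotone. Assume (H1), (H4) and $\Gamma\ne\emptyset$. Replace the output of (T2) by*
$$u=w-\gamma A^*b,\qquad g=2\gamma\|b\|^2-\gamma^2\|A^*b\|^2,\qquad\text{where }b=Aw-T_2Aw.$$
*Replace the output of (T3) by Tseng's step [22],*
$$u=y-\lambda(By-Bw),\qquad g=\|w-y\|^2-\|u-y\|^2.$$
*Keep the same tests for success. Then $x_n\to P_\Gamma x_0$ in norm.*

*Proof.* The outputs of (T2) and (T3) enter the proof of Theorem 4.5 only through Lemmas 4.1 and 4.2. Let $p\in\Gamma$.

By (2.3), $\langle b,Aw-Ap\rangle\ge\|b\|^2$. Expanding $\|u-p\|^2$ gives (4.1) for (T2), and this trial is successful when $\gamma\|A\|^2\le1$.

For (T3), $w-u\in\lambda(B+D)y$, so $\langle w-u,y-p\rangle\ge0$. Therefore
$$\|u-p\|^2\le\|w-p\|^2-2\langle w-u,w-y\rangle+\|w-u\|^2=\|w-p\|^2-g.$$
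This trial is successful when $\lambda L\le1/2$. The lower bounds involving $c$ in Lemma 4.2 are unchanged. □

## 5. Applications

### 5.1. Split minimization problem

Let $f_1:C\to\mathbb R$ and $f_2:Q\to\mathbb R$ be convex and lower semicontinuous. The bifunctions $G_j(x,y)=f_j(y)-f_j(x)$ satisfy (H1). Under (H2)–(H4), Theorem 4.5 therefore finds the nearest point $x$ that minimizes $f_1$, has $Ax$ minimizing $f_2$, and solves (1.3) and (1.4), provided such a point exists.

### 5.2. Fixed point problems in uniformly convex spaces

In Banach spaces, strong convergence theorems of Browder–Halpern type use smoothness of the norm [18]. The method of [14] projects onto convex hulls of approximate fixed point sets. We show that moving towards stored points gives strong convergence with neither device. No scores are needed, but the limit is no longer identified as a nearest point.

Let $X$ be a complete metric space with a map $m:X\times X\to X$ such that:

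(U1) $d(m(x,y),p)\le\max\{d(x,p),d(y,p)\}$ for all $x,y,p$;

(U2) for all $R,\varepsilon>0$ there is $\delta>0$ such that the right side of (U1) can be lowered by $\delta$ whenever it is at most $R$ and $d(x,y)\ge\varepsilon$.

Midpoints in a Hadamard space have these properties. So do midpoints in a closed convex subset of a uniformly convex Banach space $E$, with $\delta=\frac\varepsilon2\delta_E(\varepsilon/R)$ for $\varepsilon\le2R$, where $\delta_E$ is the modulus of convexity.

**Algorithm 5.1.** Choose $x_1\in X$, put $c_1=x_1$, and let $i(n)$ be as before. At iteration $n$, the stored points are $c_1,\dots,c_n$, with $c_n=x_n$.

**Step 1:** Choose any $a_n\in S_{i(n)}x_n$.

**Step 2:** Let $\kappa_n$ be the least $k\le n$ with $d(a_n,c_k)>2^{-k}$, and put $x_{n+1}=m(c_{\kappa_n},a_n)$. If there is no such $k$, put $\kappa_n=n+1$ and $x_{n+1}=a_n$.

**Step 3:** Set $c_j:=x_{n+1}$ for $\kappa_n\le j\le n+1$.

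**Theorem 5.2.** *Let $X$ satisfy (U1) and (U2), and let $S_i:X\to2^X\setminus\{\emptyset\}$, $i\in I$, be at most countably many mappings that are closed at zero. Suppose some $p\in X$ satisfies $d(a,p)\le d(x,p)$ for all $x\in X$, $i\in I$ and $a\in S_ix$. Then the sequence generated by Algorithm 5.1 converges strongly to a common fixed point of the $S_i$.*

*Proof.* We use a finite injury argument, as in computability theory. Put $R=d(x_1,p)+1$. By (U1) and induction, at every iteration
$$R\ge d(c_1,p)\ge\dots\ge d(c_n,p)\ge d(a_n,p).$$

We claim that $\kappa_n\to\infty$. Suppose that $\kappa_n\ge k$ for all large $n$, which is trivial for $k=1$. From then on, $c_k$ changes only when $\kappa_n=k$. By (U2), each such iteration lowers $d(c_k,p)$ by a fixed positive amount, so there are only finitely many. Hence $\kappa_n\ge k+1$ for all large $n$, and the claim follows by induction.

Fix $k\ge2$, and let $n_k$ be the last index with $\kappa_{n_k}\le k$. It exists and is at least $k-1$, because $\kappa_{k-1}\le k$. After that iteration, all stored $c_j$ with $j\ge k$ equal $c:=x_{n_k+1}$, and $c_k$ never changes again.

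For $n>n_k$ we have $\kappa_n>k$, so $d(a_n,c)\le2^{-k}$. By (U1) and induction, every $c_j$ with $j\ge k$ then stays in the closed ball of radius $2^{-k}$ about $c$. So this ball contains $x_n$ and $a_n$ for all $n>n_k$.

As $k$ is arbitrary, $\{x_n\}$ and $\{a_n\}$ converge to the same point $q$. Closedness at zero along the indices with $i(n)=i$ gives $q\in S_iq$. □

In particular, Theorem 5.2 applies to countably many nonexpansive self-mappings, with a common fixed point, of a closed convex subset of any uniformly convex Banach space.

## 6. Examples

**Example 6.1 (nonconvex shrinking sets).** Let $T$ be a tripod with centre $o$ and three legs of length one, ending at $a,b,c$. In the Hadamard space $T\times\mathbb R$, take $w=(a,0)$ and $u=(o,1)$.

The points $(b,-1)$ and $(c,-1)$ are at distance $\sqrt5$ from both $u$ and $w$. Their midpoint $(o,-1)$ is at distance $2$ from $u$ and $\sqrt2$ from $w$. So the set (1.6) is not convex.

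**Example 6.2 (failure of demiclosedness).** In $\ell^2$, with standard basis $\{\mathbf e_n\}$, put
$$y_n=(\mathbf e_1+\mathbf e_n)/\sqrt2,\qquad K=\{(1-1/n)y_n:n\ge2\},\qquad Sx=\|x\|K.$$
Then $S$ has closed bounded values and is nonexpansive for the Hausdorff distance. Its only fixed point is $0$, and $S0=\{0\}$. So $S$ satisfies (H4).

However, $\operatorname{dist}(y_n,Sy_n)\le1/n$, while $y_n\rightharpoonup\mathbf e_1/\sqrt2\ne0$.

**Example 6.3 (curved data).** For any Hadamard space $Y$, a map $Y^m\to Y^l$ that selects coordinates satisfies (H2).

The existence requirement in (H3) holds whenever $D=D_G$, with $G$ as in Assumption 2.3, and every $By$ is a convex function. To see this, apply Lemma 2.4 to the bifunction $G(x,z)+\langle By;x,z\rangle$.

For instance, let $f_1,\dots,f_m$ be convex Lipschitz functions on $Y$, let $\Delta$ be the probability simplex in $\mathbb R^m$, and put $X_1=Y\times\Delta$. Define
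$$B(y,\mu):\ (y',\mu')\longmapsto\sum_j\mu_jf_j(y')-\sum_j\mu_j'f_j(y).$$
The operator $B$ is Lipschitz and its values are convex functions. It is monotone because $(Bx)(x')=-(Bx')(x)$. With $D=D_G$ and $G=0$ on $X_1\times X_1$, problem (1.3) is the saddle point problem associated with minimizing $\max_jf_j$ over $Y$.

## 7. Conclusion

Under (H1)–(H4), the nearest common solution of problems (1.2)–(1.4), when one exists, is the strong limit of an iteration that works in arbitrary Hadamard spaces. This extends the conclusion of [16, Theorem 4.4], by a different algorithm, to spaces where the sets in (1.5) are not convex. It also allows countably many mappings and removes demiclosedness.

Outside Hilbert spaces, the split step requires a strongly convex minimization. The result for uniformly convex spaces covers only quasi-nonexpansive fixed point problems. We make no claim about the speed of convergence.
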